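# A pseudopolynomial approximation scheme for lawn mowing among obstacles with a circular cutter

Claude

*Autonomous unpublished manuscript*

## Abstract

A circular cutter has to cover a polygonal region of grass. It may travel over ground that has no grass, but it may not overlap a given set of polygonal obstacles. We ask for a shortest tour. This problem was proposed by Arkin, Fekete and Mitchell in 2000, and its two extreme cases are the lawn mowing problem and the milling problem.

For every fixed ε > 0 we give a deterministic (1+ε)-approximation algorithm. Its running time on a real RAM is polynomial in the number of vertices and in the magnitude of the integer input data. The tour covers all of the grass and respects the obstacles exactly. Nothing is assumed about the connectivity of the grass or the widths of passages. The proof rests on a geometric fact: the different sides from which a point of grass can be reached are all linked through a single obstructed region.

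## 1. Introduction

A garden contains grass, which must be mowed, sidewalks, which the mower may cross, and flowerbeds, which it must avoid. How short can a tour of the mower be? The same three kinds of ground occur in other tasks:

- (Machining) Remove the stock left by an earlier operation, moving freely over cleared areas without cutting into the part or its clamps.
- (Cleaning) Sweep selected areas of a floor with a round robot that must get around walls and furniture.

Without obstacles this is the *lawn mowing problem*. If everything other than grass is an obstacle, it is the *milling problem*. Arkin, Fekete and Mitchell [2] studied these two cases and put their combination first on a list of further problems.

The combination raises two difficulties that neither extreme has. First, *one must decide from which side to mow*. Take a cutter of radius 1 and a wall along the y-axis with a gap between (0, −0.8) and (0, 0.8). Grass at the origin can be cut from (−0.6, 0) or from (0.6, 0), but the trip between these positions can be arbitrarily long. A wrong choice cannot be repaired by a short detour.

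Second, *a tour cannot be rounded to a grid of fixed resolution*. In a corridor barely wider than the cutter, grass along the walls can force a zig-zag whose excess length is a constant fraction of the corridor's length. If the walls have gaps, some of this grass can be cut from a neighboring corridor, so different zig-zags depend on one another.

### 1.1. Related work

For a circular cutter, Arkin et al. [2] obtained the factor 2√3 + ε ≈ 3.46 for lawn mowing, and the factor 2.5, in O(n log n) time, for milling. Fekete et al. [11] list the former as the best guarantee known, and show that optimal tours need not be expressible by radicals. Fekete, Mitchell and Schmidt [12] gave approximation schemes for mowing and milling polyominoes with a square scanner that pays for each of its discrete scans. Dumitrescu and Mitchell [10] studied approximation schemes for visiting disjoint unit disks. We know of no earlier approximation scheme for the combined problem.

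Distances among obstacles behave like distances in a planar graph. Klein [16] gave a light spanner and an approximation scheme for touring *prescribed* vertices of a planar graph. Kisfaludi-Bak and Marx [15] extended these to geometric intersection graphs. The work closest to our first difficulty is that of Bateni et al. [5] on planar group Steiner trees with groups on faces. The plan of selecting terminals before building a spanner, with penalties for unserved groups, comes from their paper. Their theorem does not apply here: we need a tour, and the sets of positions that serve different points of grass form a continuum, overlap, and are crossed by the tour.

We also borrow threshold rounding for small groups [21], the round-or-cut method [7], and separators of logarithmic size obtained by contraction [3]. The short transverse detours of Section 3 resemble the spikes used for the maximum distance problem [1,19].

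### 1.2. Main results

**Theorem 1.** *Let the grass and the obstacles be polygonal, and let the cutter be a disk. Suppose that the coordinates and the radius are integers, and that N bounds their absolute values and the number of vertices. For every fixed ε > 0, a deterministic real-RAM algorithm finds, in time polynomial in N, a tour at most 1+ε times as long as a shortest one, or reports that no tour exists.*

In particular, both factors of [2] for a circular cutter can be replaced by 1+ε in pseudopolynomial time. Some dependence on the magnitude of the data is unavoidable if the tour is listed explicitly, since mowing an N × N square with a unit disk takes Ω(N) segments and arcs.

The proof has three parts:

- We approximate instances of bounded length, however narrow their corridors are (Section 3).
- We show that the choices of sides do not cross one another. We use this to select a cheaply connected set of places from which a near-optimal tour does all of its mowing (Section 4).
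- We combine these results by dynamic programming on a contracted spanner (Section 5).

## 2. Preliminaries

The *grass* R ≠ ∅ and the *obstacle set* Y are finite unions of closed polygons, which may degenerate to segments or points. We scale so that the cutter has radius 1, and write D(p) for the closed unit disk about p. A point is *forbidden* if it lies in int D(q) for some q ∈ Y, and *free* otherwise. A curve *mows* p if it meets D(p). A *tour* is a closed curve of free points that mows every point of R. Lawn mowing is the case Y = ∅, and milling a nondegenerate region is the case Y = ∂R.

We write |π| for the length of a curve or network π, and ℓ* for the length of a shortest tour. We assume that 1/ε is a sufficiently large integer and prove the ratio 1+O(ε). Constants in O(·) are absolute, and those in O_ε(·) depend only on ε. To *guess* something is to try all possibilities, stop each trial at the time bound valid for the correct one, test the outputs, and keep the best.

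Projecting a tour onto the bounding box of R ∪ Y, enlarged by 1, keeps it feasible and does not lengthen it. We may therefore add a rectangular obstacle frame at distance 2 from the bounding box. We guess the connected component F of the free points that contains a shortest tour. Its boundary consists of polynomially many segments and unit arcs. Shortest paths in F can be computed in polynomial time [8], and we call their lengths *free distances*.

Let Q be an axis-parallel square of side σ ≤ 1/3, and let 3Q be the concentric square of side 3σ. A *σ-patch* of Q is a component of F ∩ 3Q that meets Q.

**Lemma 1.** *The square Q has O(1) patches. Each patch P contains a closed walk of length O(σ), its* sweep*, that meets every unit disk meeting P. Any two points of P are at free distance O(σ).*

**Proof.** Every x ∈ ∂F has a point q ∈ Y at distance 1. Consider those x ∈ 3Q for which q − x is within 45° of the upward direction. The open vertical segment of length √2 above such an x is forbidden. So each vertical line contains at most one such x, and the boundary has slope at most 1 there. The same holds for the other three directions. Hence the patch boundaries, which are disjoint, have total length O(σ).

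A patch other than F itself reaches from Q to ∂(3Q), so there are O(1) patches. A patch has no hole, since a hole would contain a forbidden unit disk. Thus one closed walk of length O(σ) traces its boundary. Every unit disk meeting P meets this boundary, and every point of P reaches it by a segment in P of length O(σ). □

We fix a *reference point* on the sweep of each patch.

If a tour exists, sweeping all (1/3)-patches of a grid gives one of length O(N²). For a lower bound, let φ be the minimum over x ∈ F of the distance from x to the farthest vertex of R. If φ ≤ 1, a single point is a tour. Otherwise ℓ* ≥ φ − 1 ≥ N^(−O(1)). Indeed, φ is determined by a bounded number of input vertices and edges, so it is algebraic of bounded degree and height N^O(1). We can therefore guess a power of two L with L/2 < ℓ* ≤ L.

We use the following *parity rule*: given an even number of vertices of a connected graph, one can take each edge once or twice so that exactly these vertices have odd degree. We also use the following published results.

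- **(A)** [14] Let E be a compact connected planar set. For a dyadic square Q, let β(Q)·side(Q) be the width of a narrowest strip containing E ∩ 3Q. Then Σ_Q β(Q)² side(Q) = O(|E|).
- **(B)** A graph that can be drawn with no crossing between vertex-disjoint edges is planar [22]. The vertices of a planar graph can be split, in polynomial time, into k classes such that deleting any one class leaves treewidth O(k) [4].
- **(C)** [13] In a finite metric d, suppose edge values x ≥ 0 put at least 1 across every cut that separates a set of terminals. Then a minimum spanning tree of the terminals has length at most 2Σ d_e x_e.
- **(D)** [16] Given an edge-weighted planar graph and a set of terminals, one can find in polynomial time a subgraph that preserves terminal distances up to the factor 1+ε. Its length is O(ε⁻⁴) times that of a shortest Steiner tree.
- **(E)** [18] An intersection graph of planar curves with m edges has a 2/3-balanced vertex separator of size O(√m).
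- **(F)** A graph of treewidth w can be given a tree decomposition of width O(w) in time 2^O(w) times a polynomial [20]. Within a bound of the same form, a family of weighted partitions of a w-set can be reduced to at most 2^w members, preserving for every partition π the least weight of a member whose join with π has a single class [6].

## 3. Approximation methods for short tours

We need a statement about several paths at once. A *connector* for pairs (sᵢ, tᵢ) is a multigraph whose edges are paths in F, with three properties: each sᵢ is connected to tᵢ; every component contains some sᵢ; and adding the pairs as edges makes all degrees even.

**Theorem 2.** *Fix ε and an integer κ. We are given Λ ∈ (0, κ], a polygonal set R′ ⊆ R with N^O(1) vertices, and at most κ pairs (sᵢ, tᵢ) of points of F within distance κΛ of s₁. Suppose that there are paths in F from sᵢ to tᵢ, of total length ℓ ≤ Λ, that together mow R′. Then a connector of length at most ℓ + O(εΛ) that mows R′ can be found in time polynomial in N and 1/Λ.*

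The proof takes up this section. Let Γ denote the unknown paths, with length counted with multiplicity. "Bounded" means bounded in terms of ε and κ.

**Boxes.** For a scale λ, put h = ε⁴λ. A *box* is a rectangle B = I × [−h, h], in its own rotated coordinates, with ελ ≤ |I| ≤ 2λ. Its *extension* is longer by ελ at each end. A *section* is a segment {x} × [−h, h].

**Lemma 2.** *There are a scale λ ≤ ε⁴Λ/κ, a set of O(Λ/λ) disjoint boxes, and a set of O(Λ/λ) patches of a grid of side ελ, with the following properties:*

1. *In the extension of each box, Γ has no endpoint, satisfies |y| ≤ h/2, and meets every section.*
2. *The patches cover the part of Γ outside the interiors of the boxes, and each patch meets this part.*

*These objects can be chosen from a bounded number of possibilities, and Λ/λ is bounded.*

**Proof.** Join the points sᵢ to s₁ by segments, and apply (A) to the union of these segments with Γ. Consider the first O(κ²ε⁻¹⁰) dyadic scales below ε⁴Λ/κ. At one of them, λ, at most ε²Λ/λ squares have β > ε⁴/2.

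Cut Γ into O(Λ/(ελ)) arcs of length at most ελ. Shift the grid of side λ by (jελ, jελ), where 0 ≤ j < 1/ε. Each arc comes within ελ of a grid line for O(1) values of j. We choose j so that O(Λ/λ) arcs do so.

Call a shifted square *bad* if it contains an endpoint or comes from a square with β > ε⁴/2. There are O(ε²Λ/λ) bad squares, and Γ meets O(Λ/λ) squares altogether.

In any other square Q, the set Γ ∩ Q lies in a strip of width h/2. It therefore lies in a strip of width h taken from a fixed bounded family. Use the center line of this strip as the x-axis. Let J be the interval of those x for which {x} × [−2h, 2h] ⊆ Q.

From any point of Γ in J × [−h, h], the path continues inside this rectangle until it reaches one of the two ends. So this part of Γ projects onto at most two intervals. Round their ends inward to multiples of ελ, and remove a further ελ from each end. Each interval that still has positive length defines a box in the interior of Q, and property 1 holds.

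The rest of Γ lies in bad squares, within 3h of grid lines, or within O(ελ) of the ends of the intervals. It meets O(Λ/λ) squares of side ελ. We take those of their patches that it meets. Since Γ stays within distance (κ+1)Λ of s₁, the number of possibilities is bounded. □

We guess these objects. Put θ = ε².

**Lemma 3.** *Suppose a unit disk meets a box B and contains no section of its extension. Then its part in B is the part above, or the part below, an arc of slope at most θ in absolute value.*

**Proof.** Some section of B contains a boundary point z of the disk. Let ν be the inward normal at z. The disk contains all points z + v with v·ν > |v|²/2. Apply this to the section at distance ελ from z on the side to which ν points. Since the disk does not contain that section, ελ|ν_x| − 2h ≤ ε²λ². Thus ν_x = O(ε³), and the normal turns by only O(λ) = O(ε⁴) along B. □

By property 1, Lemma 3 applies to all forbidden disks. Hence

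F ∩ B = {(x, y) : f₋(x) ≤ y ≤ f₊(x)},

where the *walls* f₋ ≤ f₊ are θ-Lipschitz. We call this set a *channel*, and w = f₊ − f₋ its *width*.

Inside B, the paths Γ consist of *passages* from one end to the other and *excursions* that return to the end at which they entered. We guess whether the number of passages is even or odd, and call the box even or odd accordingly.

**Blocks.** Bisect the x-range of each odd channel repeatedly. Stop at an interval of length a if the width reaches εa somewhere on it; the part of the channel over it is a *regular block*. Otherwise stop if a ≤ τ; this gives a *thin block*. The whole range is bisected at least once, so every block of length a has width less than 2εa. The vertical ends of the blocks are called *cuts*.

We choose τ < h/2 so that the set {0 < w < τ} has measure at most ε²λ in each channel. A value with 1/τ polynomial in N and 1/Λ suffices. To see this, note that on this set neither wall is a side of the box. Divide the set into polynomially many intervals on which each wall is one segment or one unit arc.

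- If there is an arc, then w″ ≥ 1, so the interval has length O(√τ).
- Otherwise both walls are unit offsets of input edges. By integrality, either |w′| ≥ N^(−O(1)), or w is a constant that is 0 or at least N^(−O(1)).

**The fixed part.** Every connector that we build contains the following.

- A network X. It contains the sweeps of the chosen patches and a shortest path between the reference points of any two that intersect. It also contains shortest paths to the reference point of each chosen patch from the points sᵢ, tᵢ in that patch, and from the lower corner of each channel end that meets the patch. By Lemma 1, |X| = O(εΛ).
- A loop around the boundary of each even channel.
- Each cut, traversed up and down.
- In each thin block, the lower wall, and a loop around each stretch of positive width.

In an even channel, Γ either makes two passages or covers the x-range I by excursions. In both cases its length there is at least 2|I|, so the loop is longer by a factor of at most 1+O(ε). Through every block, Γ makes an odd number of passages, and this pays for the lower walls of the thin blocks up to the same factor. The cuts and the loops in thin blocks cost O(ε|I|) per channel, and Σ|I| ≤ ℓ.

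Now choose any walk from the lower left to the lower right corner of each regular block. We claim that the result becomes a connector when each edge of X is used once or twice.

Each point of Γ outside the interiors of the boxes determines a component of X, through any chosen patch that contains it. Along a path of Γ, this component changes only during a passage through a box. So, in each component, the number of endpoints sᵢ, tᵢ plus the number of ends of odd boxes is even, and the parity rule applies. Moreover, the two ends of each channel are joined. Following the paths of Γ thus shows that sᵢ is connected to tᵢ, and that every chosen patch and channel is connected to some sᵢ. This proves the claim.

**The remaining grass.** Call p ∈ R′ *pending* if D(p) misses the fixed part and contains no section of a box. All other points are mowed, whichever walks we choose.

Let p be pending. Then D(p) misses the chosen patches, the even channels and the thin blocks, so Γ mows p from a regular block. Also, Lemma 3 applies to D(p), because any section of an extension outside its box meets a chosen patch.

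Suppose that D(p) meets a channel from above, along an arc c_p. For each forbidden disk above the channel, with arc c_q, the difference c_p − c_q is monotone, since the two functions are translates of one convex function. The set {c_p ≤ h} is an interval. Hence {c_p ≤ f₊} is an interval, and it avoids the cuts. The case of a disk below is symmetric. With the slope bound we obtain:

> (∗) For pending p, the disk D(p) meets at most one block of each channel. It meets a block of length a only within vertical distance 2θa of one wall. Moving a point of this intersection vertically to that wall keeps it in D(p).

In particular, D(p) misses the *midline* y = (f₊ + f₋)/2 of every channel.

Mark the two walls of a regular block at horizontal intervals of ε²a. Form a graph from the wall arcs between consecutive marks and from shortest paths in the block between all pairs of marks. An *option* is a walk in this graph from the lower left to the lower right corner that uses no edge more than twice. The number of options is bounded.

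**Lemma 4.** *Each regular block has an option that mows all pending points that Γ mows from the block. Its length is at most 1+O(ε) times the length of Γ in the block.*

**Proof.** Take one passage γ through the block, so |γ| ≥ a. Consider the two zones within vertical distance 2θa of the walls. They are at least εa − 6θa ≥ εa/2 apart. Call a *phase* a maximal subpath of γ that begins and ends in one zone and avoids the other. There are O(|γ|/(εa)) phases.

Project each phase vertically onto its wall, which multiplies its length by at most 1+θ. Replace the projection by at most three monotone stretches with the same range and the same ends. Extend these so that they begin, turn and end at marks. The extensions and the vertical moves cost O(ε²a) per phase, hence O(ε|γ|) in all. Join the ends of γ to the lower corners at cost O(εa), and replace the remaining portions by shortest paths between marks.

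If Γ makes three or more passages, add a loop around the whole block. Otherwise, if the excursions from one end reach horizontal depth d, add a loop along both walls up to the first marks at depth d or more. This loop costs 2d + O(εa), while the excursions have length at least 2d. Do the same at the other end.

By (∗), the resulting walk mows the required points. Finally, remove two copies of any edge that is used more than twice, as often as possible. □

It remains to choose the options jointly. For pending p, let e(p) be the set of blocks that meet D(p). Polynomially many points p represent all cases: take one from each cell of an arrangement on whose cells pendency, e(p) and the option edges meeting D(p) are constant.

**Lemma 5.** *One can find a bounded set 𝒮 of blocks such that |e(p) ∖ 𝒮| ≤ 2 for all pending p, and the pairs e(p) ∖ 𝒮 are the edges of a planar graph.*

**Proof.** Let K be the number of boxes, so |e(p)| ≤ K. Start with 𝒮 = ∅ and repeat the following step K times. Choose a maximal family of pending points whose sets e(p) ∖ 𝒮 are disjoint and have size at least 3, and add these sets to 𝒮. Each step shrinks every set of size at least 3, so none is left at the end.

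We claim that each family has at most 2K³ members. Otherwise there are three members p₁, p₂, p₃ whose sets contain blocks of the same three channels. Choose a point z_ij ∈ D(pᵢ) in the block of pᵢ in channel j. For k ≠ i, this block misses D(p_k), so z_ij is strictly closer to pᵢ than to p_k. The three triangles z_i1 z_i2 z_i3 ⊆ D(pᵢ) are therefore disjoint.

Join each z_ij vertically to the midline of its channel. These legs are disjoint from one another and from the other two triangles, and the triangles miss the midlines. We have drawn a K₃,₃ minor in the plane, which is impossible. So 𝒮 is bounded.

For each pair {b, b′} = e(p) ∖ 𝒮, draw a segment in D(p) from b to b′, and continue it inside the two blocks to their centers. It meets no other block outside 𝒮. The segments of two disjoint pairs, coming from p and p′, are separated by the bisector of p and p′. Planarity follows from (B). □

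Guess the options on 𝒮. By (B), we can delete blocks of total length at most εℓ from the planar graph so that the rest has treewidth O(1/ε). Give each deleted block an option of length at most 4a that traverses both walls. This option mows every pending point whose disk meets the block.

The points still unmowed impose constraints on single vertices and on edges of the remaining graph. Dynamic programming finds the cheapest options that satisfy them. By Lemma 4, the resulting connector has length at most ℓ + O(εΛ). This proves Theorem 2. □

## 4. Choosing the side from which to mow

In this section L ≥ 1, and "patch" means a (1/3)-patch of a fixed grid. The *group* g(p) of p ∈ R is the set of patches that meet D(p). Let 𝒫 be the union of all groups. By Lemma 1, each group has at most ρ members, for an absolute constant ρ. Since R lies within distance 1 of a curve of length at most L, there are O(L) patches in 𝒫 and O(L) distinct groups. Distances between patches are free distances between their reference points.

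**Theorem 3.** *Suppose that some tour π₀ of length at most 2L passes through a given point o. In polynomial time one can list sets Z ⊆ 𝒫, each having a spanning tree of length O_ε(L), with the following property. For at least one Z, some tour of length at most |π₀| + O(εL) mows every p ∈ R from a point of a patch in Z.*

We begin with the geometric fact announced in the abstract.

**Lemma 6.** *If F ∩ D(p) is disconnected, there is a connected open set U_p of forbidden points, within distance 3 of p, whose closure meets every component of F ∩ D(p).*

**Proof.** Let p be the origin and D = D(p). If p ∈ Y, take U_p = int D. Otherwise, for each q ∈ Y with |q| < 2, the disk int D(q) cuts an open arc I_q from ∂D, centered on the direction of q. Call the components of the union of these disks *clusters*. Call q₁, q₂ a *bridge* if their open disks have a common point in D but their arcs are disjoint.

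*Step 1: a bridge subtends an angle of more than 90° at p.* Suppose it does not. Choose a unit vector u between q₁ and q₂ that lies in neither arc. Let φᵢ be its angle with qᵢ, so φ₁ + φ₂ ≤ 90°.

In the triangle p u qᵢ we have |qᵢ − u| ≥ |u|. The exterior angle at u is therefore at most 2φᵢ. So q₁ − u and q₂ − u lie on opposite sides of u, at angles that sum to at most 180°.

A point x of both open disks is closer to qᵢ than u is, so (x − u)·(qᵢ − u) > 0 for i = 1, 2. This is impossible if the angles sum to 180°. Otherwise u is a positive combination of the two vectors. Then (x − u)·u > 0, so x ∉ D, a contradiction.

*Step 2: all bridges lie in one cluster.* Write two bridges as m ± e and m′ ± f, where |e|, |f| < 1. By Step 1, |m| ≤ |e| and |m′| ≤ |f|. Hence m′ − m = tu for a unit vector u and some t with 0 ≤ t ≤ |e| + |f|.

Choose the signs of e and f so that they lie on opposite closed sides of u, at angles a and b. Negating both if necessary, we have a + b ≤ 180°. We claim that

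|tu − e − f| < 2.

This holds for t = 0. For t = |e| + |f|, the vector is the sum of |e|u − e and |f|u − f. These have lengths 2|e| sin(a/2) and 2|f| sin(b/2), and their inner product is the product of these lengths with −cos((a+b)/2) ≤ 0. The squared length of their sum is thus at most

4|e|² sin²(a/2) + 4|f|² sin²(b/2) < 4.

By convexity the claim holds for all t. So the open disks about m + e and m′ − f intersect.

*Step 3.* Every component C of F ∩ D meets ∂D, since otherwise it would be all of F. Every component of the forbidden part of D meets ∂D in one or more arcs. If it has several arcs, its connectedness yields a bridge. If it has just one, the two ends of that arc are joined along its boundary, which consists of free points of D.

Start in C and walk around ∂D, bypassing the forbidden components that have one arc. We remain in C until we reach a forbidden component that contains a bridge. This must happen, for otherwise C would be the only component of F ∩ D. So the cluster of Step 2 serves as U_p. □

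Two disjoint subsets A, B of a line *interleave* if there are points a < b < a′ < b′ with a, a′ ∈ A and b, b′ ∈ B, or the same with the roles exchanged.

**Lemma 7.** *Consider disjoint nonempty finite subsets of [0, ω], no two of which interleave. Each set A can be given a parent, which is another of the sets or {0}, and a number c_A, so that:*

1. *the parent relation has no cycle;*
2. *every point of the parent of A is within c_A of a point of A;*
3. *Σ c_A ≤ 7ω.*

**Proof.** The spans [min A, max A] are nested or disjoint, so they form an ordered forest. No set has a point in the span of one of its descendants. Call a node *branching* if it has at least two children. There are three cases.

(a) *A is a leaf.* Its parent is the preceding leaf A′, or {0} if there is none, and c_A = min A − min A′. These numbers sum to at most ω.

(b) *A has a single child B, which is not branching.* Its parent is B. Let c_A be the length of the span of A, less the span of B's child if there is one. A point of the line is counted for A only if the innermost span containing it is that of A or B. So these numbers sum to at most 2ω.

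(c) *A is branching, or its single child is.* A branching node takes its leftmost leaf as parent, unless that is also the leftmost leaf of its nearest branching ancestor. In that event it takes its rightmost leaf. No two branching nodes use the same leaf from the same side. A node whose single child is branching copies the choice of that child.

If A uses its leftmost leaf B, put c_A = max B − min A. This is at most the distance to max B from the right end of the preceding leaf, or from 0. Rightmost leaves are symmetric. Each leaf is used at most twice from each side, so these numbers sum to at most 4ω.

Leaves point to earlier leaves and all other nodes point to descendants, so there is no cycle. □

**Lemma 8.** *Suppose that Z ∪ {o}, where Z ⊆ 𝒫, has a spanning tree of length at most ω, with ω ≥ L. Let 𝒢 be a set of groups that all meet Z. In polynomial time one can give each g ∈ 𝒢 a parent in 𝒢 ∪ {o} and a number c_g, without cycles, so that Σ c_g = O(ω) and the following holds. Every patch of Z in the parent of g (or o itself, if it is the parent) is within distance c_g of a patch of g ∩ Z.*

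**Proof.** The best choice of parents is a minimum arborescence, so it suffices to prove existence. Fix a point p_g with g = g(p_g) for each group. Each unit square contains O(1) of these points. So 𝒢 splits into O(1) classes in which they are more than 6 apart, and we treat each class separately.

For each P ∈ g ∩ Z, take a component of F ∩ D(p_g) that meets P. Choose in it a *contact point* on the boundary of the set U_(p_g) of Lemma 6. If F ∩ D(p_g) is connected, use one arbitrary point of it for all P. A component is covered by O(1) patches, so the contact point is at free distance O(1) from P.

Draw the spanning tree by shortest paths, add paths to the contact points, and break all cycles. We obtain a plane tree T ⊆ F of length O(ω) that contains o and the contact points. Join the contact points of each group by a tree drawn in U_(p_g). These trees are pairwise disjoint, and they meet T only at the contact points.

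Walk around T from o, and record where each of these trees is attached. Since the complement of T in the sphere is a disk, the resulting subsets of [0, 2|T|] do not interleave. Apply Lemma 7, and add O(1) to each number. □

**Proof of Theorem 3.** Round the distances d on 𝒫 ∪ {o} up to integers. Let 𝒴 be the set of vectors y ∈ [0,1]^𝒫 for which there are edge values x ≥ 0 satisfying

- Σ_(P∈g) y_P ≥ 1 for every group g;
- x puts at least y_P across every cut that separates P from o;
- Σ d_e x_e ≤ C₁L.

For a suitable absolute constant C₁, the indicator vector y* of the patches met by π₀ lies in 𝒴.

*Rounding a vector.* Given y ∈ 𝒴, put δ_j = ε^j/ρ and Z_j = {P : y_P ≥ δ_j}. By (C), the set Z_j ∪ {o} has a spanning tree of length O(L/δ_j). We put Z_ρ on the list.

Each group g meets Z₀ and has at most ρ − 1 further members. So there is an index j < ρ such that no member of g has its value in [δ_(j+1), δ_j). Fix such an index and put g′ = g ∩ Z_j.

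Apply Lemma 8 to Z_j and the groups of index j. Replace each c_g by an integer 2c_g + O(1), large enough to pay for a round trip from any point of a parent patch, together with a sweep. For index j these numbers still sum to O(L/δ_j). Define a linear function of z by

Φ_y(z) = Σ_g c_g Σ_(P ∈ g∖g′) z_P.

Its coefficients sum to O(ε^(−ρ)L). For an absolute constant C₂,

Φ_y(y) ≤ Σ_(j<ρ) O(L/δ_j)·ρδ_(j+1) ≤ C₂εL.

We claim that Z_ρ has the required property if Φ_y(y*) ≤ 2C₂εL. Call g *spoiled* if π₀ meets a patch of g ∖ g′. If g is not spoiled, then π₀ mows each point with group g from a patch of g′.

Treat the spoiled groups with parents first. When g is treated, the current tour already meets a retained patch of its parent, or o. Add a round trip from there that sweeps a patch of g′. This sweep mows every point with group g. The added length is at most the sum of c_g over the spoiled groups, which is at most Φ_y(y*). The claim follows.

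*Finding a good vector.* For i = 1, 2, …, let yⁱ be the point of least Euclidean norm in

𝒴ᵢ = {z ∈ 𝒴 : Φ_(y^k)(z) ≥ 2C₂εL for all k < i},

and round it. Stop when 𝒴ᵢ is empty. The cut constraints can be written as flows, so each step is a convex quadratic program of polynomial size, solvable in polynomial time [17].

The function Φ_(yⁱ) grows by at least C₂εL from yⁱ to yⁱ⁺¹. Hence ‖yⁱ⁺¹ − yⁱ‖ = Ω(ε^(ρ+1)). Since yⁱ⁺¹ lies in the convex set 𝒴ᵢ, in which yⁱ has least norm,

‖yⁱ⁺¹‖² ≥ ‖yⁱ‖² + ‖yⁱ⁺¹ − yⁱ‖².

All squared norms are at most |𝒫|, so the process stops after O_ε(L) steps. At some step y* is cut off, and the claim applies at that step. □

## 5. Approximation methods for arbitrary tours

We now prove Theorem 1. If L < 1, guess an (εL)-patch met by a shortest tour, and let o be its reference point. Theorem 2, with the single pair (o, o) and Λ = 2L, gives a tour of length ℓ* + O(εL). So assume L ≥ 1.

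**A planar graph.** Let V be the set of reference points of the ε-patches of a grid. Every point of F is at free distance O(ε) from V. Join any two points of V at free distance at most 3 by a shortest path, breaking ties consistently so that any two paths share at most one subpath.

The union of these paths is a plane graph G. Its vertices are the points of V and the ends of the shared subpaths. Each unit square meets O_ε(1) of its vertices and edges. By cutting long paths into parts of length between 1 and 2, we see that G preserves free distances on V up to the factor 1+O(ε).

Guess a point o ∈ V at free distance O(ε) from a shortest tour. Apply Theorem 3 and guess the good set Z. Let the *hubs* be the points of V within free distance C₃ of the reference point of a patch in Z, for a sufficiently large constant C₃. There are O_ε(L) hubs, and they have a Steiner tree of length O_ε(L) in G. By (D), we obtain a connected subgraph S of G with |S| = O_ε(L) that preserves free distances between hubs up to the factor 1+O(ε).

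**Windows.** Tile the plane by squares W of side 1/ε, called *windows*. The tiling is shifted by (j, j), for a guessed integer j with 0 ≤ j < 1/ε. Let W⁺ be W enlarged by 4 on each side.

Put κ = ε⁻³. For a window W that meets R, a *pattern* is a nonempty multiset of at most κ pairs of hubs in W⁺. For each pattern, run Theorem 2 with R′ = R ∩ W, with Λ = κ, and with accuracy ε/κ. The *cost* of the pattern is the length of the connector found, or ∞ if there is none.

The *pattern problem* is to choose one pattern for each such window, and at most two copies of each edge of S, at least total cost. The chosen pairs and edges must form a connected multigraph with even degrees. Replacing the patterns by their connectors turns any solution into a tour whose length equals that cost.

**Lemma 9.** *For some shift, the pattern problem has a solution of cost at most ℓ\* + O(εL).*

**Proof.** Take the tour π of Theorem 3. Cut it into arcs of length between 1/4 and 1/2, and make a detour to V at each cutting point. At cost O(εL), it becomes a cyclic sequence of *links*, each of length between 1/4 and 1, with ends in V.

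Assign to W every link that meets a patch of Z and mows a point of R ∩ W. These links mow R ∩ W, and their ends are hubs in W⁺. A link is assigned to at most four windows, and it is assigned to more than one for only O(1) shifts. Traverse each such link seven times, back and forth, so that each of its windows has its own copy. For some shift this costs O(εL).

Suppose that a window has more than κ links. Cancel their assignment. For each patch of Z that meets π and lies within distance 1 of R ∩ W, give the window a new closed link. This link leaves the tour at a nearby hub in W⁺, sweeps the patch, and returns. There are O(ε⁻²) new links, each of length O(1), and they mow R ∩ W. Their length is O(ε) times that of the links they replace.

Now every window has at most κ links, of total length at most κ. Their ends form a pattern whose cost exceeds their length by at most O(ε). Only O(L) windows meet R. Finally, replace the portions of the tour between assigned links by shortest paths in S, and remove surplus pairs of parallel edges. □

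**Reducing the treewidth.** Let M be the graph on the vertices of S in which two vertices are adjacent if they lie in a common W⁺. Here W ranges over all windows. Then M contains all adjacencies of S, and the hubs of each pattern form a clique.

A *piece* is a subtree of S. For a family of disjoint pieces, the *piece graph* joins two of them if they contain vertices that are adjacent in M.

**Lemma 10.** *The piece graph of t disjoint pieces has treewidth O_ε(√t).*

**Proof.** Each W⁺ meets at most b = O_ε(1) pieces. For each edge of the piece graph, fix a window that witnesses it and a segment in W⁺ that joins the two pieces.

We count the edges by random sampling, as in [9]. Color the windows with four colors so that enlarged windows of one color are disjoint. Choose a color at random, and keep each piece with probability 1/2. Keep an edge if its window has the chosen color and its two ends are the only kept pieces that meet W⁺. An edge is kept with probability at least 2⁻ᵇ/4, and the kept edges form a planar graph. So there are O_ε(t) edges.

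Now consider the intersection graph of the pieces and the segments. It has O_ε(t) vertices. Pieces do not meet one another, and each segment has O_ε(1) neighbors. So every induced subgraph on m vertices has O_ε(m) edges and, by (E), a balanced separator of size O_ε(√m). Recursive separation gives treewidth O_ε(√t). The piece graph is a minor of this graph. □

**Lemma 11.** *In polynomial time one can partition the vertices of S into pieces of total length at most εL, and find a tree decomposition of their piece graph of width O_ε(log N).*

**Proof.** Let S have m ≥ 2 vertices and maximum degree Δ = O_ε(1). Root a spanning tree of S. Give each vertex the mass 1/m, plus the length of its parent edge divided by |S|. The total mass is at most 2, and a subtree of mass μ has length at most μ|S|.

Let k be an integer and α a constant, both chosen below. We describe a recursive procedure. It receives a family 𝒜 of at most Δk² *open* pieces and a family ℬ of at most αk *final* pieces. Every vertex outside 𝒜 that is adjacent in M to a vertex of 𝒜 lies in ℬ. Initially 𝒜 consists of the spanning tree, and ℬ is empty.

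Let μ be the mass of 𝒜. While some open piece with several vertices has mass above μ/k², take a lowest vertex whose subtree in that piece has mass above μ/k², and make this vertex a piece by itself. This happens at most k² times. Afterwards there are at most 2Δk² open pieces, and each is a single vertex or has mass at most μ/k².

Compute a tree decomposition of the piece graph of 𝒜 ∪ ℬ, using Lemma 10 and (F). For any weights on the pieces, some bag leaves at most half of the weight in each component when it is removed. Choose such bags for three weightings: the number of open pieces, their mass, and the number of final pieces. Their union 𝒞 has at most γk√(2Δ+α) members, where γ = O_ε(1). Choose α = O_ε(1) so that this is at most αk/2.

Declare the pieces of 𝒞 final. For each remaining component 𝒦 that contains an open piece, recurse on 𝒜 ∩ 𝒦 and (ℬ ∩ 𝒦) ∪ 𝒞. These families satisfy the conditions of the procedure.

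The sets ℬ ∪ 𝒞, arranged along the recursion tree, form a tree decomposition of the final piece graph. Indeed, each piece occurs in a connected set of calls, and two adjacent pieces occur together when the later one becomes final. The width is O_ε(k).

The mass halves at each call, so the depth is O(log m). A call makes final pieces of total length at most αk·μ|S|/k², and calls at the same depth have disjoint open pieces. The total length is therefore O_ε(|S| log m / k). This is at most εL for some k = O_ε(log N), and then (F) runs in polynomial time. □

**Proof of Theorem 1.** Contract the pieces of Lemma 11. This does not increase the optimum of the pattern problem. We solve the contracted problem exactly by dynamic programming over the tree decomposition, whose width is w = O_ε(log N).

Guess one vertex of the solution and add it to every bag. Choose the multiplicity of each edge, and the pattern of each window, at one bag that contains all the vertices involved. Each such choice has O_ε(1) possibilities. A state records which vertices of the bag are used, the parities of their degrees, and their partition into components. A vertex may be forgotten only if it is unused, or if it has even degree and is connected to a vertex that stays in the bag.

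There are 2^O(w) choices of used vertices and parities. For each of them we keep 2^O(w) partitions, by the method of [6] stated in (F). The running time is polynomial in N.

Now expand the pieces. Each piece used by the solution contains an even number of vertices of odd degree. Apply the parity rule to its tree. This restores connectivity and even degrees at a total cost of at most 2εL. Replace the patterns by their connectors and take an Euler tour. It lies in F, it mows R, and by Lemma 9 its length is at most ℓ* + O(εL) = (1+O(ε))ℓ*. □

## 6. Conclusion

For a circular cutter, lawn mowing among polygonal obstacles can be approximated within any fixed factor greater than 1 in pseudopolynomial time. The exponent grows rapidly with 1/ε, so the algorithm is not a practical one. Several questions remain:

1. Can an implicit description of a near-optimal tour be found in time polynomial in the bit length of the input? It would have to compress both large lawns and long zig-zags in narrow corridors.
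2. Can the exponent be made independent of ε? The logarithmic width in Lemma 11 is one obstacle.
3. Does Theorem 1 hold for a square cutter, or for every convex cutter? Lemmas 3 and 6 use the shape of the disk.
4. What happens if the tool reaches farther than the body that carries it, as with a sprayer or a sensor? The choices of sides may then cross, and Lemma 6 no longer applies.
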